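# A simpler exact algorithm for economic lot-sizing with piecewise linear production costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou (2017) gave an $O(T^{m+2}\log T)$ algorithm for single-item lot-sizing over $T$ periods with concave holding and backlogging costs, where the production costs are piecewise linear with a fixed number $m$ of stationary breakpoints. We give a short, self-contained proof of this bound by adapting a grid method recently used for related models. For lower semicontinuous production costs, the proof needs only one set of cumulative production levels, one forward recursion and a sliding-window minimum. It attains the best known bound of $O(T^{m+2})$ arithmetic operations and cost evaluations. Ou's model also admits costs that are not lower semicontinuous, and then an optimal solution need not exist. For these costs, a separate supplement finds an optimal solution within the same bound whenever there is one.

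*Keywords:* Dynamic programming; Economic lot-sizing; Cumulative production; Sliding-window minimum

## 1. Introduction

A single item has demands $d_1,\dots,d_T\ge 0$ over $T$ periods. In period $j$ we produce a quantity $X_j$ at cost $P_j(X_j)$ and end with an inventory $I_j$ at cost $H_j(I_j)$. A negative inventory is a backlog. The function $H_j$ vanishes at zero and is concave on each of $(-\infty,0]$ and $[0,\infty)$.

All periods share the breakpoints $0=B_0<B_1<\dots<B_m$, where $m$ is fixed. We write $\mathcal B=\{B_0,\dots,B_m\}$ and $B_{m+1}=\infty$. The breakpoints divide $[0,\infty)$ into the *pieces*

$$Q_0=\{0\},\qquad Q_\ell=(B_{\ell-1},B_\ell]\quad(1\le \ell\le m),\qquad Q_{m+1}=(B_m,\infty).$$

The production cost is $P_j(x)=s_{j,\ell}+p_{j,\ell}\,x$ for $x\in Q_\ell$, with $s_{j,0}=p_{j,0}=0$. The other coefficients are arbitrary real numbers. Problem ELS-PL is

$$\text{minimize}\quad \sum_{j=1}^T\big[P_j(X_j)+H_j(I_j)\big] \tag{1}$$

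$$\text{subject to}\quad I_j=I_{j-1}+X_j-d_j,\quad X_j\ge 0\qquad (j=1,\dots,T), \tag{2}$$

$$I_0=I_T=0. \tag{3}$$

This is the model of Ou (2017). There the last piece ends at the total demand, which makes no difference because no period can produce more. We count each arithmetic operation, comparison and evaluation of $H_j$ as one step.

Ou's main theorem states that ELS-PL is solvable in $O(T^{m+2}\log T)$ time, and Papadopoulos (2024) removed the logarithm. Our purpose is a simpler proof. We establish the result in the following form.

**Theorem 1.** *Let $m$ be fixed. For every instance of ELS-PL that has an optimal solution, one can be computed in $O(T^{m+2})$ time. An optimal solution exists whenever all $P_j$ are lower semicontinuous.*

Lower semicontinuity means that no production cost drops immediately after a breakpoint:

$$P_j(B_{\ell-1})\le s_{j,\ell}+p_{j,\ell}B_{\ell-1}\qquad(1\le j\le T,\ 1\le \ell\le m+1). \tag{4}$$

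Under (4), the proof consists of two short lemmas. The first confines cumulative production to a set of $O(T^{m+1})$ numbers. The second evaluates the ordinary forward recursion on that set in linear time per period.

We illustrate the steps with Example E, which has two parameters $c$ and $\lambda$. It has $T=2$, $(d_1,d_2)=(0,5)$, $m=2$ and $(B_1,B_2)=(2,4)$. In both periods $H_j(I)=\lambda|I|$, and $P_j$ takes the constant values $c$, $2$ and $9$ on $Q_1$, $Q_2$ and $Q_3$.

Section 2 discusses earlier work. Section 3 proves Theorem 1 under (4). Section 4 treats the remaining instances, and Section 5 concludes.

## 2. Literature review

Call a period *fractional* if its production quantity is not in $\mathcal B$. Most exact algorithms in this area rest on the *fractional-period property*: some optimal solution has at most one fractional period between consecutive times of zero inventory. Florian and Klein (1971) proved it for capacitated problems, and Swoveland (1975) for piecewise concave costs.

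Koca, Yaman and Aktürk (2014) used the property to obtain an $O(T^{2m+3})$ algorithm for piecewise concave production costs. For ELS-PL, Ou (2017) first derived an algorithm of that complexity and then accelerated it with range minimum queries. Papadopoulos (2024) reached $O(T^{m+2})$, in part by reusing sorted orders of states. Papadopoulos (2026a) used Monge matrix searching to obtain almost the same bound for costs that are concave on closed pieces. These methods tabulate partial schedules by how often each breakpoint is produced, and then join them across a fractional period. Our proof needs neither the tables nor the joining step, and it has no outer recursion over zero-inventory times.

We follow a second line of work, which takes cumulative production as the state and goes back at least to Kırca (1990). Two recent papers are closest to ours.

- Mehiri, Absi and Suzanne (2026) build grids by adding production bounds to, and subtracting them from, cumulative demands. Their model has lower and upper production bounds and no backlogging. For setup and linear costs, their recursion takes linear time per period on the sorted grid.
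- Papadopoulos (2026b) obtains $O(T^{m+2})$ time on such a grid for all-units discounts with inventory bounds, linear holding costs, and no setups or backlogging. He justifies the grid by shifting a run of consecutive levels at a vertex of a linear program. Prefix minima suffice for his recursion because unit prices do not increase with quantity.

The grid and the shift in Lemma 1 are taken from this line of work. We apply the shift directly to an arbitrary plan, in the manner of the classical exchange argument. This needs no polyhedra and accommodates setups, backlogging and concave inventory costs. Treating each linear piece by a moving-window minimum goes back to the pseudo-polynomial algorithm of Shaw and Wagelmans (1998), and Lemma 2 is the standard monotone queue.

Thus neither the running time nor the individual tools of Section 3 are new. Its contribution is to show that these tools alone prove Ou's bound. We know of no earlier treatment of the situation in Section 4, where the fractional-period property can fail.

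## 3. An $O(T^{m+2})$ algorithm for lower semicontinuous costs

Let $D_j=d_1+\dots+d_j$ and $Y_j=X_1+\dots+X_j$, with $D_0=Y_0=0$. We call $Y_j$ the *level* after period $j$. A feasible solution, or *plan*, is simply a sequence

$$0=Y_0\le Y_1\le\dots\le Y_T=D_T,$$

with $X_j=Y_j-Y_{j-1}$ and $I_j=Y_j-D_j$. Define the *grid*

$$S=\Big\{D_t+\sum_{\ell=1}^m n_\ell B_\ell\ :\ 0\le t\le T,\ n_\ell\in\mathbb Z,\ |n_\ell|\le T\Big\}\cap[0,D_T].$$

It has at most $(T+1)(2T+1)^m=O(T^{m+1})$ points.

**Lemma 1.** *Assume (4). Every plan can be replaced, at no greater cost, by one whose levels all lie in $S$.*

**Proof.** Suppose $Y_k\notin S$. Let $\{a,\dots,b\}\subseteq\{0,\dots,T\}$ be the maximal interval containing $k$ such that $X_{a+1},\dots,X_b\in\mathcal B$. For each $t$ in this interval, $|Y_k-Y_t|$ is a sum of at most $T$ breakpoints. Hence $Y_t\ne D_t$, since otherwise $Y_k\in S$. So $I_a,\dots,I_b$ are nonzero. In particular $1\le a\le b<T$, and maximality gives $X_a,X_{b+1}\notin\mathcal B$.

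Add $\theta$ to $Y_a,\dots,Y_b$. The only production quantities and inventories that change become

$$X_a+\theta,\qquad X_{b+1}-\theta,\qquad I_a+\theta,\ \dots,\ I_b+\theta.$$

Let $\theta^-<0<\theta^+$ be the values nearest to zero at which one of these production quantities reaches $\mathcal B$ or one of these inventories reaches zero. Because $0\in\mathcal B$, both values exist and the plan stays feasible between them.

By (4), each $P_j$ is concave on the closure of each piece. The total cost is therefore concave on $[\theta^-,\theta^+]$, so one of the two endpoints costs no more than $\theta=0$. Move to that endpoint.

Of the $2T$ conditions $X_j\in\mathcal B$ and $I_j=0$, the move makes at least one more true and makes none false. After at most $2T$ moves, therefore, no level lies outside $S$. ∎

For $y\in S$, let $F_j(y)$ be the least cost of periods $1,\dots,j$ over all sequences $0=Y_0\le\dots\le Y_j=y$ in $S$. An empty minimum is $\infty$. Thus $F_0(0)=0$, and $F_0(y)=\infty$ for $y\ne0$. Conditioning on the piece used in period $j$ and on the previous level $z$ gives

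$$F_j(y)=H_j(y-D_j)+\min_{0\le\ell\le m+1}\Big\{s_{j,\ell}+p_{j,\ell}\,y+\min_{z\in S:\ y-z\in Q_\ell}\big[F_{j-1}(z)-p_{j,\ell}\,z\big]\Big\}. \tag{5}$$

The expression in square brackets does not involve $y$. Only the range of $z$ does.

**Lemma 2.** *Let $S$ be a sorted finite set of reals, $Q$ an interval, and $g:S\to\mathbb R\cup\{\infty\}$. The values $\min\{g(z):z\in S,\ y-z\in Q\}$ for all $y\in S$, together with minimizers, can be found in $O(|S|)$ time.*

**Proof.** Take the points $y$ in increasing order, so that the *window* $y-Q$ moves to the right. Maintain a list, initially empty. For each $y$, go through the points $z$ that have not yet been appended and are not to the right of the window, in increasing order. For each such $z$, delete from the back of the list all entries of value at least $g(z)$, and append $z$. Then delete from the front all entries to the left of the window.

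A point deleted from the front lies in no later window. A point deleted from the back is superseded by $z$, which lies in every current or later window containing that point. So the list contains a minimizer whenever the window meets $S$. Values increase along the list, so this minimizer is the first entry. Each point is appended and deleted at most once. ∎

**Proof of Theorem 1 under (4).** By Lemma 1, the cheapest of the finitely many plans with levels in $S$ is optimal. Its cost is $F_T(D_T)$. Generate and sort $S$ in $O(T^{m+1}\log T)$ time. For $j=1,\dots,T$, evaluate (5) by $m+2$ applications of Lemma 2. This takes $O(T|S|)=O(T^{m+2})$ time in all. Tracing the minimizers back from $F_T(D_T)$ yields the plan. ∎

In Example E with $c=\lambda=1$, the grid is $\{0,1,\dots,5\}$, and $F_1$ takes the values $0,2,3,5,6,14$. For $y=5$ the four windows contain the grid points $\{5\}$, $\{3,4\}$, $\{1,2\}$ and $\{0\}$. Hence $F_2(5)=\min\{14,\,1+5,\,2+2,\,9+0\}=4$, attained by $(X_1,X_2)=(1,4)$.

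**Remark 1.** Quantity discounts are usually modelled with $s_{j,1}\ge 0$ and with each positive breakpoint assigned to the cheaper of its two adjacent pieces. Then $P_j$ is again concave on the closure of each piece. Since Lemma 2 allows any interval, the proof applies unchanged.

**Remark 2.** Even without (4), recursion (5) solves every instance that has the fractional-period property. Indeed, the proof of Lemma 1 shows that a level outside $S$ forces two fractional periods with no zero inventory between them.

## 4. Production costs that drop after a breakpoint

Ou's model does not impose (4), and the numerical example in that paper violates it. To see what can happen, take Example E with $c=5$. A plan costs $4+\lambda X_1$ if $2<X_1<3$, and at least $7$ otherwise, for $\lambda\ge0$.

- For $\lambda=1$, the infimum $6$ is not attained. The existence hypothesis in Theorem 1 is therefore necessary.
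- For $\lambda=0$, the optimal plans are those with $2<X_1<3$. None lies on the grid, and the fractional-period property fails.

We handle instances of the second kind by adding one state just above each grid point and recording a marginal cost there.

### 4.1. The modified recursion

By sorting, find $\varepsilon>0$ such that distinct numbers in $\{z+B:z\in S,\ B\in\mathcal B\}$ differ by at least $4\varepsilon$. Then

$$y-z=B\quad\text{or}\quad|y-z-B|\ge4\varepsilon\qquad(y,z\in S,\ B\in\mathcal B). \tag{6}$$

Distinct breakpoints are also at least $4\varepsilon$ apart. Put $S^+=S+2\varepsilon$, which is disjoint from $S$.

Run (5) on $S\cup S^+$, and call the pairs $(\ell,z)$ occurring in it *ordinary candidates*. For $y\in S^+$ we also store a slope $\sigma_j(y)$ whenever $F_j(y)$ is finite, and we apply three rules.

1. By (6), $|y-D_j|\ge2\varepsilon$, so $H_j$ is concave and continuous on $[y-D_j-\varepsilon,\ y-D_j+\varepsilon]$. Its values at the two ends and the midpoint decide whether it is affine there. If it is not, set $F_j(y)=\infty$. If it is, let $h$ be its slope.
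2. For $\ell\ge1$, admit $(\ell,z)$ with $z=y-B_{\ell-1}$ as an *extra candidate* if $z\in S^+$, $F_{j-1}(z)<\infty$ and $\sigma_{j-1}(z)=p_{j,\ell}$. Its value is given by the same expression as in (5).
3. Let $(\ell,z)$ be the minimizing candidate, with ties broken arbitrarily. Set $\sigma_j(y)=h+\sigma_{j-1}(z)$ if $y-z=B_\ell$, and $\sigma_j(y)=h+p_{j,\ell}$ otherwise.

The points $y-B_{\ell-1}$ are located once by binary search. After that the rules take constant time per state, so the running time is still $O(T^{m+2})$. In the rest of this section, $F_j$ denotes the modified values.

### 4.2. Correctness

**Lemma 3.** *Suppose $F_j(y)<\infty$. If $y\in S$, the level $y$ can be reached in $j$ periods at cost $F_j(y)$. If $y\in S^+$ and $|\eta|<\varepsilon$, the level $y+\eta$ can be reached in $j$ periods at cost $F_j(y)+\sigma_j(y)\eta$. The stored candidates yield such a partial plan in $O(j)$ time.*

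**Proof.** We use induction on $j$, the case $j=0$ being trivial. Let $(\ell,z)$ be the chosen candidate. If $y\in S$, extend the partial plan that ends at $z$. If $y\in S^+$, there are three cases.

- If $y-z=B_\ell$, then $z\in S^+$ by (6). Extend the partial plan that ends at $z+\eta$.
- If $y-z$ is interior to $Q_\ell$, then so is $y+\eta-z$, by (6). Extend the partial plan that ends at $z$.
- If the candidate is extra, put $\eta'=(\eta-\varepsilon)/2\in(-\varepsilon,\eta)$ and extend the partial plan that ends at $z+\eta'$. The production quantity $B_{\ell-1}+\eta-\eta'$ lies in $Q_\ell$, and the cost terms $\sigma_{j-1}(z)\eta'$ and $-p_{j,\ell}\eta'$ cancel.

In each case, rule 3 gives the stated cost. ∎

**Lemma 4.** *If an optimal plan exists, its cost is $F_T(D_T)$.*

**Proof.** Let $Y^*$ be optimal, and let $Q_{\ell(j)}$ be the piece containing $X_j^*$.

*Step 1: a convex set of optimal plans.* Let $C$ be the set of plans that satisfy, for every $j$,

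$$X_j\in Q_{\ell(j)},\qquad X_j=X_j^*\ \text{ if }X_j^*\in\mathcal B,\qquad \operatorname{sign}I_j=\operatorname{sign}I_j^*.$$

This set is convex, and every term of (1) is concave on it. The segment from any point of $C$ to $Y^*$ can be prolonged slightly beyond $Y^*$ within $C$. Since $Y^*$ is a minimizer, concavity forces the total cost to be constant on $C$. So every plan in $C$ is optimal. Moreover, every term of (1) is affine on $C$, because it is both concave and a constant minus a concave function.

*Step 2: optimal plans near the grid.* Starting from $Y^*$, perform the moves of Lemma 1, but ignore costs and always choose $\theta^-$. This gives a plan $V\le Y^*$ with levels in $S$. Write $v_j=V_j-V_{j-1}$.

A move never carries a production quantity past a breakpoint or an inventory past zero, and never changes one that is already there. Hence $v_j$ lies in the closure of $Q_{\ell(j)}$, and $v_j=X_j^*$ if $X_j^*\in\mathcal B$. Likewise, $V_j-D_j$ is zero or has the sign of $I_j^*$.

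Let $J=\{j:V_j<Y_j^*\}$. Put $W_j=V_j+2\varepsilon$ for $j\in J$, and $W_j=V_j$ otherwise. Call $(\eta_0,\dots,\eta_T)$ *admissible* if $\eta_j=0$ for $j\notin J$, if $|\eta_j|<\varepsilon$ for $j\in J$, and if, whenever $j-1,j\in J$,

$$\eta_j=\eta_{j-1}\ \text{ when }v_j=B_{\ell(j)},\qquad \eta_j>\eta_{j-1}\ \text{ when }\ell(j)\ge1\text{ and }v_j=B_{\ell(j)-1}. \tag{7}$$

We claim that $Y=W+\eta$ lies in $C$ for every admissible vector. Consider first the production quantities.

- If neither $j-1$ nor $j$ is in $J$, then $X_j=X_j^*$.
- If exactly one is in $J$, then $v_j\ne X_j^*$, so $X_j^*$ is interior to its piece. The quantity $X_j$ arises from $v_j$ by a nonzero step shorter than $3\varepsilon$ in the direction of $X_j^*$. By (6), it is interior to the same piece.
- If both are in $J$, then $|X_j-v_j|<2\varepsilon$. The conditions on $X_j$ follow from (6) if $v_j\notin\mathcal B$, and from (7) if $v_j\in\mathcal B$.

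Next consider the inventories. If $j\notin J$, then $I_j=I_j^*$. If $j\in J$, then $I_j^*\ne0$. When $I_j^*>0$, we have $Y_j>V_j\ge D_j$. When $I_j^*<0$, we have $V_j<D_j$, so $V_j\le D_j-4\varepsilon$ by (6), and $Y_j<D_j$. This proves the claim.

*Step 3: the recursion is exact along $W$.* The admissible vectors form a convex set. Their constraints link only neighbouring coordinates, and $(-\varepsilon,\varepsilon)$ is open. Hence any value of $\eta_j$, or pair $(\eta_{j-1},\eta_j)$, that satisfies its own constraints extends to an admissible vector. We call such values and pairs admissible too.

For admissible $\eta_j$, let $\psi_j(\eta_j)$ be the least cost of reaching $W_j+\eta_j$ in $j$ periods, with no restriction to a grid. Each plan $W+\eta$ is optimal, so its first $j$ periods attain this cost. By Step 1, $\psi_j$ is affine. With $\ell=\ell(j)$, every admissible pair satisfies

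$$\psi_j(\eta_j)=\psi_{j-1}(\eta_{j-1})+s_{j,\ell}+p_{j,\ell}\,(W_j-W_{j-1}+\eta_j-\eta_{j-1})+H_j(W_j-D_j+\eta_j). \tag{8}$$

For $j\in J$, Step 1 also shows that the last term is affine for $|\eta_j|<\varepsilon$. By continuity, rule 1 does not discard $W_j$.

We show by induction that $F_j(W_j)=\psi_j(0)$ and that, for $j\in J$, $\sigma_j(W_j)$ is the slope of $\psi_j$. This is clear for $j=0$. Let $j\ge1$.

If the pair $(0,0)$ is admissible, then $(\ell,W_{j-1})$ is an ordinary candidate for $W_j$, and its value is $\psi_j(0)$ by (8). Otherwise $j-1,j\in J$ and $W_j-W_{j-1}=B_{\ell-1}$. In that case (8) holds with $\eta_j=0$ for all $\eta_{j-1}\in(-\varepsilon,0)$, so $\psi_{j-1}$ has slope $p_{j,\ell}$. By the induction hypothesis, $(\ell,W_{j-1})$ is then an extra candidate, again of value $\psi_j(0)$.

In both cases $F_j(W_j)\le\psi_j(0)$, and Lemma 3 gives the reverse inequality. For $j\in J$, Lemma 3 further gives

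$$\psi_j(0)+\sigma_j(W_j)\,\eta_j\ge\psi_j(\eta_j)\qquad(|\eta_j|<\varepsilon).$$

Since $\eta_j$ takes both signs, the two slopes agree. This completes the induction. Finally, $W_T=D_T$, and $\psi_T(0)$ is the optimal cost. ∎

**Proof of Theorem 1 in general.** Run the modified recursion in $O(T^{m+2})$ time. By Lemma 4, $F_T(D_T)$ is the optimal cost, and Lemma 3 recovers a plan of that cost. ∎

In Example E with $c=5$ and $\lambda=0$, we may take $\varepsilon=1/4$. The algorithm returns $(X_1,X_2)=(2.5,2.5)$, at cost $4$.

## 5. Concluding remarks

For fixed $m$ and lower semicontinuous production costs, Ou's bound follows from a count of states. There are $T$ periods and $O(T^{m+1})$ levels, and each pair takes constant amortized time. The same recursion solves every instance with the fractional-period property. Doubling the grid and storing one slope per new state extends the bound to every instance that has an optimal solution. On an instance without one, the modified algorithm returns a feasible plan but does not report that the infimum is unattained.
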